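# Optimal noisy optimization of the spherical p-spin model: learning rate schedules are not enough

Claude

*Autonomous unpublished manuscript*

## Abstract

On a one-dimensional quadratic, a well-chosen learning rate schedule uses noisy gradients as efficiently as any algorithm can. We show that this fails in the pure spherical $p$-spin model with $p\ge3$. The gradient is observed in white noise of temperature $T$ for a total time $t$. The dimension is sent to infinity first, with the number of gradient queries arbitrary but fixed. We first find the best rate at which any such algorithm can approach the threshold loss. For large $t/T$ it is of order $T\log^2(t/T)/t$, and for $p=3$ the leading constant is exactly $16\sqrt2/(9\pi^2)$. We then prove that every method which combines its starting point and past descent directions with nonnegative weights stays above the threshold by at least a constant times $(1+t/T)^{-2/3}$. This class contains projected stochastic gradient descent with any learning rate schedule. Every schedule is therefore polynomially slower than the optimal algorithm.

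## Introduction

A learning rate schedule balances the speed of descent against the noise in the gradients. D'Ascoli, Refinetti and Biroli [1] studied this balance in rough high-dimensional landscapes. For the spherical $p$-spin model they predicted that the best power-law schedule is $\eta\propto t^{-2/5}$, and that it approaches the threshold loss at rate $t^{-2/5}$.

Two questions lie behind that prediction. How fast can the threshold be approached with the same noisy gradients, by any method? And can a learning rate schedule reach that speed? We answer both.

**Setup.** Fix $p\ge3$ and write $k=p-1$. Let $G$ be a standard Gaussian vector in the Euclidean space $\mathrm{Sym}^p\mathbb R^N$ of symmetric tensors, and set
$$H_N(y)=(pN)^{-1/2}\langle G,y^{\otimes p}\rangle .$$
The loss per coordinate at a unit vector $y$ is $\ell=-H_N(y)$. This is the rotation-invariant version of the $p$-spin loss of [1], rescaled to the unit sphere. Its threshold loss is
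$$\ell_{\rm th}=-\frac{2\sqrt{p-1}}{p}.$$

Averaging the noisy gradient of [1] at a point $y_j$ for a time $d_j$ gives the descent direction
$$g_j=\nabla H_N(y_j)+\sqrt{2T/d_j}\;\xi_j^N,\qquad \xi_j^N\sim\mathcal N(0,I/N)\ \text{ independent}. \tag{1}$$

An *algorithm of duration $t$* has a number $n$ of queries and durations $d_1,\dots,d_n>0$ with $\sum_jd_j\le t$. These are arbitrary, but do not depend on $N$. Each query $y_j$ is a point of the unit ball, chosen by any measurable rule from $g_1,\dots,g_{j-1}$ and private randomness. The output $y_{n+1}$ is a unit vector chosen in the same way. Computation between queries is free.

We call an algorithm *positive* if each $y_j$, including the output, is a combination of $y_1,g_1,\dots,g_{j-1}$ with nonnegative coefficients. The coefficients may depend on the observations. The main example is projected stochastic gradient descent,
$$y_{j+1}=\frac{y_j+\eta_jd_jg_j}{|y_j+\eta_jd_jg_j|},\qquad\eta_j\ge0. \tag{2}$$
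It remains positive if one averages the iterates, or replaces $g_j$ by a momentum buffer with nonnegative weights. Coordinatewise methods such as Adam are algorithms in our sense, but need not be positive.

**Contributions.** We begin with arbitrary algorithms (Theorem 1). As $N\to\infty$ and then $t/T\to\infty$, the smallest achievable value of $\ell-\ell_{\rm th}$ has order $T\log^2(t/T)/t$. Both bounds have explicit constants, which agree for $p=3$ and differ for $p\ge4$.

We then turn to positive algorithms (Theorem 4), and prove that $\ell-\ell_{\rm th}\ge c_p(1+t/T)^{-2/3}$ as $N\to\infty$. The bound passes to the Langevin dynamics of [1] with any piecewise Lipschitz schedule. We do not prove that a schedule attains the exponent $2/3$.

Thus reaching excess loss $\varepsilon$ takes time of order $T\varepsilon^{-1}\log^2(1/\varepsilon)$, while every schedule needs at least order $T\varepsilon^{-3/2}$.

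**Related work.** The threshold was identified by Cugliandolo and Kurchan [2]. Noiseless gradient flow is predicted to approach it as $t^{-2/3}$ [3], in agreement with precise numerics [4]. Sellke [5] proved that Langevin dynamics reaches it in the low-temperature limit, without a rate. Huang and Sellke [6] showed that it is a barrier for Lipschitz algorithms.

With exact derivatives, the threshold is reached by algorithms that build their output from orthogonal increments. These are due to Subag [7], Montanari [8], and El Alaoui, Montanari and Sellke [9]. The last paper is the closest to ours. We use its incremental construction, and Lemma 3 refines its duality bound. These works do not consider noisy gradients.

Optimal schedules have been computed for a random feature model [10], and limits of step size schedules are known in noiseless convex optimization [11]. The non-convex stochastic lower bounds of [12] concern stationary points of worst-case functions, rather than the loss reached in a given landscape.

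Our infinite-dimensional limit repackages state evolution. It uses Gaussian conditioning [13] and the random rotation argument of oracle complexity [14], and is related to the reduction in [15] and the tree expansions in [16]. Our gradient estimator borrows the square root of the summation matrix, which goes back to Bennett [17] and is used in private counting [18]. The factor $\pi^{-1}\log$ in our bounds is the one in the norm of triangular truncation [19].

## 1 A convex problem where scheduling is optimal

Take the loss $\frac\kappa2(x-x^\star)^2$ on the line, with $x^\star$ unknown. Wherever the gradient is queried, it reveals $\kappa x^\star$ plus white noise. The minimax estimate of $x^\star$ is therefore a time average, with expected loss $T/(\kappa t)$.

Langevin dynamics with $\eta(t)=1/(\kappa t)$ computes exactly this average. Indeed,
$$\dot x=-\eta(t)\big(\kappa(x-x^\star)+\xi\big)\quad\Longrightarrow\quad \frac{d}{dt}\big[t(x-x^\star)\big]=-\xi/\kappa .$$
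So here a schedule is optimal among all algorithms. In a random landscape, each new direction brings a new unknown part of the gradient. The algorithm must follow a moving target, and the location of its queries matters.

## 2 The optimal rate in a random landscape

Define
$$K_p^+=\frac{8(p-1)^{3/2}(p-2)}{\pi^2p^2},\qquad K_p^-=\frac{(p-1)^{p-3}}{(p-2)^{p-2}}\,K_p^+ .$$
In particular, $K_3^-=K_3^+=16\sqrt2/(9\pi^2)$.

**Theorem 1.** *Let $p\ge3$ and $\delta>0$, and let $t/T$ be large enough depending only on $p$ and $\delta$.*

*(a) Every algorithm of duration $t$ satisfies, with probability tending to one as $N\to\infty$,*
$$\ell-\ell_{\rm th}\ge(K_p^--\delta)\,\frac{T\log^2(t/T)}{t}.$$

*(b) Some algorithm of duration $t$ satisfies, with probability tending to one as $N\to\infty$,*
$$\ell-\ell_{\rm th}\le(K_p^++\delta)\,\frac{T\log^2(t/T)}{t}.$$

The algorithm in (b) depends on $t$ and $T$. It makes polynomially many queries in $t/T$, of unequal durations, all on the unit sphere.

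### 2.1 The high-dimensional limit

As $N\to\infty$, the problem becomes a deterministic one in a Hilbert space. Put $\mathcal H_0=L^2[0,\infty)$ and $\mathcal H_{i+1}=\mathcal H_0\oplus\mathrm{Sym}^k\mathcal H_i$. These spaces are naturally nested. The completion $\mathcal H$ of their union comes with an isometry $V$ from $\mathrm{Sym}^k\mathcal H$ onto $\mathcal H_0^\perp$. Define
$$h(y)=Vy^{\otimes k},\qquad H(y)=\langle y,h(y)\rangle ,$$
so that $\langle h(y),h(y')\rangle=\langle y,y'\rangle^k$.

Fix orthonormal vectors $u_1,\dots,u_{n+1},\xi_1,\dots,\xi_n$ in $\mathcal H_0$, with $u_1=\mathbf 1_{[0,1]}$ and $\xi_j=\mathbf 1_{[j,j+1]}$. They represent private randomness and gradient noise. Give query $j$ the weight $w_j=d_j/2T$, so that
$$\sum_jw_j\le W:=t/2T .$$

A *run* is a sequence $y_1,\dots,y_{n+1}$ in the unit ball of $\mathcal H$ such that
$$y_j\in\mathrm{span}(u_1,\dots,u_{n+1},o_1,\dots,o_{j-1}),\qquad o_j:=h(y_j)+\xi_j/\sqrt{w_j},$$
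and whose output $x=y_{n+1}$ has norm one. It is *positive* if each $y_j$ is a nonnegative combination of $u_1,o_1,\dots,o_{j-1}$.

**Proposition 2.** *For every algorithm there is a random run with the same weights such that $H_N(\mathrm{output})-H(x)\to0$ in probability. The run is positive if the algorithm is. Conversely, for every run there is an algorithm with the same weights such that $H_N(\mathrm{output})\to H(x)$ in probability.*

The proof is in App. A. It remains to study the excess loss of a run,
$$\varepsilon=-H(x)-\ell_{\rm th}=\int_0^1\frac{dq}{\chi(q)}-H(x),\qquad \chi(q):=(kq^{k-1})^{-1/2}.$$

### 2.2 The cost of tracking the gradient

Let $\Pi_j$ be the projection onto the span of all the $u_i$ and of $o_1,\dots,o_j$. Put
$$q_j=|\Pi_jx|^2,\qquad \hat q_j=|\Pi_jh(x)|^2\qquad(0\le j\le n),$$
with $\Pi_{-1}=0$ and $q_{-1}=0$. Define the *tracking error*
$$e(q)=q^k-\hat q_j\qquad\text{for }q\in[q_{j-1},q_j).$$
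When a part of the output of squared norm $q$ has been built, its image under $h$ has squared norm $q^k$. The tracking error measures how much of that image is still unknown.

**Lemma 3.** *Every run satisfies $e\ge0$ and*
$$\varepsilon\ge\frac12\int_0^1e(q)\,|\chi'(q)|\,dq .$$

The weight $|\chi'|$ vanishes for $p=2$. For $p\ge3$, a tracking error at any stage costs loss that later observations cannot recover.

A query cannot contain increments of the output that have not yet been produced. In App. B we combine this fact with Hilbert's inequality to show that the integral is at least of order $\log^2W/W$. This proves Theorem 1(a).

### 2.3 An optimal algorithm

The algorithm grows a path $m_0,m_1,\dots$ by orthogonal increments, from near the origin to the sphere. It does not estimate $h(m_j)$ by querying $m_j$. It measures a derivative of order one half of the sequence $h(m_j)$, and recovers $h(m_j)$ by summation of order one half. Each of these two operations costs a factor $\pi^{-1}\log W$ in variance.

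For $p=3$, the main part of the measurement is the difference of two gradients. They are taken in the directions $m_j/|m_j|\pm v_j/|v_j|$, where $v_j$ is a sum of past increments with weights decaying as the inverse square root of their age. The details, and the proof of Theorem 1(b), are in App. C.

**Optimal allocation of time.** The role of the schedule is played by the growth of the path. Apart from a short final slowdown, the construction gives $|m|^2\approx(s/t)^{4/p}$ at time $s$.

## 3 Learning rate schedules: a speed limit

The optimal algorithm subtracts gradients from one another. Negative weights cannot be avoided.

**Theorem 4.** *For $p\ge3$ there is $c_p>0$ such that, for all $t,T>0$, every positive algorithm of duration $t$ satisfies*
$$\ell-\ell_{\rm th}\ge c_p\,(1+t/T)^{-2/3}$$
*with probability tending to one as $N\to\infty$.*

**Origin of the exponent.** The proof is in App. D, and its outline is as follows. An output with excess loss $\varepsilon$ can be resolved into $J\asymp\varepsilon^{-1/2}$ stages. For a typical stage we find a combination of queries in which both the noise and the quadratic fluctuations have size $O(1/J)$. With nonnegative coefficients the quadratic fluctuations cannot cancel, and this forces the sum of the coefficients to be bounded below. Averaging the noise down to $1/J$ then takes time of order $TJ^2$ per stage, or $TJ^3$ in total.

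**Langevin dynamics.** On the unit sphere, the dynamics of [1] is the Itô equation
$$dy=\eta(s)(I-yy^\top)\Big(\nabla H_N(y)\,ds+\sqrt{2T/N}\,dB\Big)-\eta(s)^2\,T\,\frac{N-1}N\,y\,ds. \tag{3}$$

**Corollary 5.** *Let $p\ge3$, let $\eta\ge0$ be piecewise Lipschitz on $[0,t]$ and independent of $N$, and let $y(0)$ be independent of $H_N$ and $B$. Then $y(t)$ satisfies the bound of Theorem 4, with $c_p/2$ in place of $c_p$.*

*Proof.* Run (2) with the same Brownian increments, on a grid with steps of order $d$ that contains the breakpoints of $\eta$. With probability tending to one, $\nabla H_N$ is bounded and Lipschitz on the unit ball, with constants independent of $N$ [5, Proposition 1.11].

The noise $\Delta_j=\sqrt{2T/N}\,\Delta B$ in step $j$ satisfies $|\Delta_j|^2=2Td_j+o_N(1)$, and its radial part is $o_N(1)$. Hence both (2) and (3) move in one step by
$$\eta\,\big(\nabla H_N(y)-zy\big)d_j+\eta\Delta_j+O(d^{3/2})+o_N(1),\qquad z=pH_N(y)+\eta T .$$
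By Grönwall's inequality, their endpoints differ by $O(\sqrt d)+o_N(1)$. The bound of Theorem 4 does not depend on $d$, so it suffices to take $d$ small. ∎

## Conclusion

In the pure $p$-spin model with $p\ge3$ and $N\to\infty$, the best trade-off between speed and noise is $T\log^2(t/T)/t$. The roughness of the landscape thus costs only a squared logarithm over the convex rate. It costs learning rate schedules at least a factor $(t/T)^{1/3}$ over that rate.

The exact constant for $p\ge4$ is not determined here, and we have not treated mixed models or models with a planted signal. It would also be useful to know whether signed gradient combinations like those of Sec. 2.3 help in the training of neural networks.

## A Derivation of the high-dimensional limit

We prove Proposition 2. Here $n$ and the weights are fixed, and $o(1)$ means convergence to zero in probability as $N\to\infty$. Vectors of $\mathbb R^N$ carry a superscript $N$.

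**Gradients in the limit.** In a run, write $y_j=u+\sum_{i<j}r_io_i$ with $u$ in the span of the $u_i$. Then $V^*y_j=\sum_ir_iy_i^{\otimes k}$, and therefore
$$g_j:=\nabla H(y_j)+\frac{\xi_j}{\sqrt{w_j}}=o_j+k\sum_{i<j}r_i\langle y_i,y_j\rangle^{k-1}y_i. \tag{A.1}$$
So replacing the $o_i$ by the $g_i$ does not change the definition of a run.

Suppose that each $y_j$ is a nonnegative combination of $u_1,g_1,\dots,g_{j-1}$. We have $\langle u_1,o_j\rangle=0$ and $\langle o_i,o_j\rangle=\langle y_i,y_j\rangle^k+\mathbf 1_{i=j}/w_i$. Induction with (A.1) then shows that all $\langle y_i,y_j\rangle$ are nonnegative and that the run is positive.

**Embedding the limit in $\mathbb R^N$.** Let $u_1^N,\dots,u_{n+1}^N$ be further independent $\mathcal N(0,I/N)$ vectors. Let $\mathcal U_0=\{0\}$, let $\mathcal U_1$ be the span of all the $u_i$ and $\xi_i$, and let
$$\mathcal U_{j+1}=\mathcal U_1\oplus V\,\mathrm{Sym}^k\mathcal U_j .$$
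These spaces are nested and finite-dimensional, and $\nabla H(\mathcal U_{j-1})\subset\mathcal U_j$. We construct a random linear isometry $\iota:\mathcal U_{n+1}\to\mathbb R^N$ such that, with $U_j=\iota\,\mathcal U_j$,
$$\nabla H_N(U_{j-1})\subset U_j,\qquad H_N\circ\iota-H\ \text{ has $o(1)$ coefficients on }\mathcal U_j. \tag{A.2}$$

At stage $j$, we will have revealed only the components of $G$ in $\mathrm{Sym}^pU_j$ and in $\mathrm{Sym}(U_{j-1}^{\otimes k}\otimes\mathbb R^N)$. Each revealed subspace is determined by earlier information. Hence the remaining components are conditionally standard Gaussian.

For $j=1$, define $\iota$ by applying Gram–Schmidt to the $u_i^N$ and $\xi_i^N$. This moves them by $o(1)$. On $\mathcal U_1$ we have $H=0$, while $H_N\circ\iota$ has coefficients of order $N^{-1/2}$.

Given stage $j$, reveal the linear map $\Gamma:\mathrm{Sym}^kU_j\to U_j^\perp$ that sends $y^{\otimes k}$ to the component of $\nabla H_N(y)$ in $U_j^\perp$. For $v\perp U_j$,
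$$\langle\Gamma Z,v\rangle=\sqrt{p/N}\,\langle G,\mathrm{Sym}(Z\otimes v)\rangle,\qquad|\mathrm{Sym}(Z\otimes v)|^2=|Z|^2|v|^2/p .$$
By (A.2), $\Gamma$ vanishes on $\mathrm{Sym}^kU_{j-1}$. On the orthogonal complement its entries are independent $\mathcal N(0,1/N)$ variables. There it is within $o(1)$ of the isometry $\tilde\Gamma$ in its polar decomposition, which has the same range.

Extend $\iota$ by setting $\iota VZ=\tilde\Gamma\,\iota^{\otimes k}Z$ for $Z\in\mathrm{Sym}^k\mathcal U_j\ominus\mathrm{Sym}^k\mathcal U_{j-1}$. Then $\nabla H_N(U_j)\subset U_{j+1}$.

Now reveal the remaining components of $G$ in $\mathrm{Sym}^pU_{j+1}$. They have at least two factors orthogonal to $U_j$. There are boundedly many, so they contribute $o(1)$ to $H_N$. For $y\in\mathcal U_j$ and $v\in\mathcal U_{j+1}\ominus\mathcal U_j$ we obtain
$$H_N(\iota y+\iota v)=H(y)+\langle v,h(y)\rangle+o(1)=H(y+v)+o(1).$$
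The last equality holds because $V^*(y+v)\in\mathrm{Sym}^k\mathcal U_j$. This proves (A.2). It follows that, uniformly on bounded subsets of $\mathcal U_n$,
$$\nabla H_N(\iota y)=\iota\nabla H(y)+o(1). \tag{A.3}$$

**Arbitrary algorithms.** Let $O$ be an independent Haar orthogonal matrix. When the algorithm asks for a point $y$, query $y_j^N=Oy$ and return $O^\top g_j^N$. Rotate the output by $O$ as well. By rotation invariance, the law of the final loss is unchanged, and positivity is preserved.

Reveal $O$ only as it is needed. Before step $j$, its inverse is known on $\mathcal K=\mathrm{span}(u_i^N,g_i^N:i<j)$ and is conditionally Haar on the complement. The component of $y$ orthogonal to $O^\top\mathcal K$ is therefore sent to a uniform direction in $\mathcal K^\perp$. We generate this direction by projecting $u_j^N$ onto $\mathcal K^\perp$. If the component is zero, we do this for an arbitrary vector orthogonal to $O^\top\mathcal K$. We may thus assume that
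$$y_j^N\in\mathrm{span}(u_1^N,g_1^N,\dots,g_{j-1}^N,u_j^N)\subset U_j .$$

Define $y_j\in\mathcal H$ as the same combination of $u_1,g_1,\dots,g_{j-1},u_j$, rescaled so that $|y_j|=|y_j^N|$. We claim that $y_j^N=\iota y_j+o(1)$ and $g_j^N=\iota g_j+o(1)$.

The vectors $u_1,g_1,\dots,u_j$ have bounded norms. Each is at distance at least $\min(1,W^{-1/2})$ from the span of its predecessors. So their Gram matrix has a uniformly bounded inverse. If the claim holds before step $j$, the coefficients of $y_j^N$ are then bounded with probability tending to one. This gives the claim for $y_j^N$, and (A.3) gives it for $g_j^N$. Finally, (A.2) matches the two losses.

Conversely, given a run, write its points in terms of the $u_i$ and $g_i$ using (A.1). Use the same coefficients in $\mathbb R^N$ and rescale to the same norms. The same induction applies. ∎

## B Lower bound for arbitrary algorithms

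**Reduction to functions.** Consider the partial isometry from $\mathcal H$ to $L^2[0,1]$ that sends $(\Pi_j-\Pi_{j-1})x$ to $\mathbf 1_{[q_{j-1},q_j)}$ for each $j$, and vanishes on the orthogonal complement of these vectors. Let $\psi_i$ be the image of $y_i$. Since $\Pi_{i-1}y_i=y_i$, the function $\psi_i$ is supported in $[0,q_{i-1}]$. Also $\|\psi_i\|\le1$ and $\int\psi_i=\langle y_i,x\rangle$.

The variational formula for a projection gives
$$\hat q_j=\max_a\Big\{2\sum_{i\le j}a_i\langle y_i,x\rangle^k-\Big|\sum_{i\le j}a_iy_i^{\otimes k}\Big|^2-\sum_{i\le j}\frac{a_i^2}{w_i}\Big\}.$$
Replacing $y_i$ by $\psi_i$ can only decrease the tensor norm. Hence, with sums over $\{i:q_{i-1}\le q\}$,
$$e(q)\ge\min_a\Big\{\Big\|\mathbf 1_{[0,q]}^{\otimes k}-\sum a_i\psi_i^{\otimes k}\Big\|^2+\sum\frac{a_i^2}{w_i}\Big\}\ge0. \tag{B.1}$$

**Proof of Lemma 3.** Let $r$ be the continuous function that vanishes on $[0,q_0]$ and has slope $(\hat q_j-\hat q_{j-1})/(q_j-q_{j-1})$ on each nonempty interval $(q_{j-1},q_j)$ with $j\ge1$. Then $0\le r(q)\le q^k-e(q)$ and $r(1)\le1$. Since $\hat q_0=0$,
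$$H(x)\le\sum_{j=1}^n\sqrt{(q_j-q_{j-1})(\hat q_j-\hat q_{j-1})}=\int_0^1\sqrt{r'}\le\frac12\int_0^1\Big(\chi r'+\frac1\chi\Big).$$
Integrating by parts twice,
$$\int_0^1\chi r'=\chi(1)r(1)+\int_0^1r|\chi'|\le\chi(1)+\int_0^1(q^k-e)|\chi'|=\int_0^1\frac1\chi-\int_0^1e|\chi'| .$$
The boundary terms at zero vanish because $q^k\chi(q)\to0$. ∎

**Proof of Theorem 1(a).** Here $o(1)$ refers to $W\to\infty$ and is uniform over runs. Put $b=1/\log W$ and $\tau=(\log W)/W$. For $q\in[\sqrt b,1)$, define
$$\phi_q(s)=\frac{\mathbf 1_{[q-b,\,q-\tau]}(s)}{q-s},\qquad\nu_q=\frac{\mathbf 1_{[0,q-b]}}{\sqrt{q-b}},\qquad Z_q=\phi_q\otimes\nu_q^{\otimes(k-1)} .$$
Then $\|Z_q\|^2\le1/\tau$ and $\langle Z_q,\mathbf 1_{[0,q]}^{\otimes k}\rangle=(q-b)^{(k-1)/2}\log(b/\tau)$. By (B.1) and Cauchy–Schwarz,
$$(q-b)^{k-1}\log^2(b/\tau)\le e(q)D(q),\qquad D(q):=\frac1\tau+\sum_{i:\,q_{i-1}\le q}w_i\langle Z_q,\psi_i^{\otimes k}\rangle^2. \tag{B.2}$$

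We use Hilbert's inequality [20], which states that for $f\in L^2[0,\infty)$,
$$\int_0^\infty\Big(\int_0^\infty\frac{|f(s)|}{r+s}\,ds\Big)^2dr\le\pi^2\int_0^\infty f^2 .$$
Fix $i$, and let $\beta^2$ be the integral of $\psi_i^2$ over $[q_{i-1}-b,\,q_{i-1}]$. For $q\ge q_{i-1}$, only this interval contributes to $\langle\phi_q,\psi_i\rangle$. Therefore
$$\int_{q\ge q_{i-1}}\langle\phi_q,\psi_i\rangle^2\,dq\le\pi^2\beta^2,\qquad|\langle\nu_q,\psi_i\rangle|\le\sqrt{1-\beta^2}+\sqrt{\frac b{q-b}} .$$
The last square root is $o(1)$. The maximum of $\beta^2(1-\beta^2)^{k-1}$ is $\mu=(k-1)^{k-1}/k^k$. Summing over $i$ and using $1/\tau=o(W)$ gives
$$\int_{\sqrt b}^1D\le(\pi^2\mu+o(1))\,W .$$

Now set
$$I=\int_0^1\sqrt{q^{k-1}|\chi'(q)|}\,dq,\qquad\text{so that}\qquad I^2=\frac{8(k-1)}{\sqrt k\,(k+1)^2}.$$
Lemma 3, Cauchy–Schwarz and (B.2) give
$$2\varepsilon\int_{\sqrt b}^1D\ \ge\ \Big(\int_{\sqrt b}^1\sqrt{eD|\chi'|}\Big)^2\ge(1-o(1))\,I^2\log^2W .$$
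Since $2W=t/T$ and $I^2/(\pi^2\mu)=K_p^-$, Proposition 2 completes the proof. ∎

## C Analysis of the optimal algorithm

**Measuring a tensor.** For a symmetric $k$-tensor $\Psi$ over a finite-dimensional Euclidean space, let $\|\Psi\|_*$ be the minimum of $\sum_r|\lambda_r|$ over decompositions $\Psi=\sum_r\lambda_ry_r^{\otimes k}$ with unit vectors $y_r$ in that space.

Banach's theorem [21] states that a symmetric $k$-linear form $F$ on a real Euclidean space satisfies $\sup|F(v_1,\dots,v_k)|=\sup|F(v,\dots,v)|$, both suprema being over unit vectors. By duality,
$$\|\mathrm{Sym}(v_1\otimes\dots\otimes v_k)\|_*\le|v_1|\cdots|v_k|. \tag{C.1}$$

Take an optimal decomposition and query each $y_r$ with weight $|\lambda_r|\,\|\Psi\|_*/\sigma^2$. Then $\sum_r\lambda_ro_r$ equals $V\Psi$ plus new noise of squared norm $\sigma^2$. The total weight used is $\|\Psi\|_*^2/\sigma^2$.

**Parameters.** Fix a small $\theta>0$. We let a second parameter $\alpha$ tend to zero, and $o(1)$ refers to this limit. Constants $C$ may depend on $k$ and $\theta$. Put
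$$L=\log\frac1\alpha,\qquad\gamma=\frac\alpha L,\qquad M=\Big\lceil\frac{8L}{3(k+1)\gamma}\Big\rceil,\qquad q_j=e^{-\gamma(M-j)}\quad(0\le j\le M),$$
and $q_j=0$ for $j<0$. In this appendix the $q_j$ denote this grid. Note that $q_0^{(k+1)/4}\sim\alpha^{2/3}$. Define
$$\varphi(q)=q^{(3k-1)/4}\min\Big(1,\ \theta+\frac{1-q}{\theta^2}\Big),\qquad r(q)=q^k-\alpha\varphi(q).$$
On $[q_0,1]$, both $\alpha\varphi/q^k$ and $\alpha|\varphi'|/q^{k-1}$ are at most $C\alpha^{1/3}$. So $r$ is positive and strictly increasing there.

Write $(1-z)^{-1/2}=\sum_{l\ge0}a_lz^l$ and $(1-z)^{1/2}=1-\sum_{l\ge1}b_lz^l$. Then
$$a_l\sim(\pi l)^{-1/2},\qquad la_l^2\le1,\qquad0<b_l\le Cl^{-3/2},\qquad\sum_{l>j}b_l=a_j .$$
Finally, put
$$S=\sum_{l\ge0}a_l^2e^{-\gamma l}\sim\frac L\pi,\qquad\sigma_j^2=\frac{\alpha\varphi(q_j)}{S+\theta^{-3}} .$$

**The run.** We construct orthonormal vectors $f_0=u_1,f_1,\dots,f_M$. Set $m_j=\sum_{i\le j}\sqrt{q_i-q_{i-1}}\,f_i$, with $m_j=0$ for $j<0$. The output is $m_M$.

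In round $j=0,\dots,M-1$, measure
$$\Psi_j=\sum_{l\ge1}b_l\big(m_j^{\otimes k}-m_{j-l}^{\otimes k}\big)$$
with squared error $\sigma_j^2$, using queries in $\mathrm{span}(f_0,\dots,f_j)$. By Carathéodory's theorem, polynomially many queries in $M$ suffice.

The two power series are reciprocal, so $m_j^{\otimes k}=\sum_{i=0}^ja_{j-i}\Psi_i$. The same combination of the measurements estimates $h(m_j)$ with squared error $\sum_ia_{j-i}^2\sigma_i^2$. For $s\ge0$ we have $\varphi(qe^{-s})\le e^{-s}(1+s\theta^{-3})\varphi(q)$. Since $\sum_l\gamma la_l^2e^{-\gamma l}\le1$, the error is at most $\alpha\varphi(q_j)$.

Let $\mathcal O_j$ be the span of the observations in rounds $0,\dots,j$, and let $\hat h_j$ be the projection of $h(m_j)$ onto $\mathcal O_j$. We have shown that
$$|\hat h_j|^2\ge r(q_j). \tag{C.2}$$
If $v\in\mathcal O_j+\mathrm{span}(u_i)$, then $V^*v$ is a tensor over $\mathrm{span}(f_0,\dots,f_j)$. Hence
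$$\langle v,h(m_{j'})\rangle=\langle v,\hat h_j\rangle\qquad\text{for all }j'\ge j. \tag{C.3}$$

Put $\beta_j=(r(q_j)-r(q_{j-1}))^{1/2}$. We choose $f_{j+1}\in\mathcal O_j+\mathrm{span}(u_i)$ with $\langle f_{j+1},\hat h_j\rangle=\beta_j$, as follows.

By induction and (C.3), $\langle f_{i+1},\hat h_j\rangle=\beta_i$ for $i<j$. Also $\langle f_0,\hat h_j\rangle=0$. By (C.2), the component $z$ of $\hat h_j$ orthogonal to $f_0,\dots,f_j$ satisfies $|z|^2\ge\beta_j^2$. We may therefore take
$$f_{j+1}=\frac{\beta_j}{|z|^2}\,z+\Big(1-\frac{\beta_j^2}{|z|^2}\Big)^{1/2}u_{j+2}.$$

**The loss.** We use (C.3), then $q_{j+1}-q_j\ge q_j-q_{j-1}$ for $j\ge1$, and then Cauchy–Schwarz on each interval. This gives
$$H(m_M)=\sum_{j=0}^{M-1}\sqrt{q_{j+1}-q_j}\;\beta_j\ge\int_{q_0}^{q_{M-1}}\sqrt{r'}\ge\int_{q_0}^1\sqrt{r'}-C\gamma .$$
On $[q_0,1]$ we have
$$\sqrt{r'}\ge\frac1\chi-\frac\alpha2\chi\varphi'-\alpha^2\chi^3\varphi'^2,\qquad\chi^3\varphi'^2\le\frac Cq .$$
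The last term integrates to $O(\alpha^2L)$. Also $\int_0^{q_0}1/\chi=O(\alpha^{4/3})$ and $\gamma=o(\alpha)$. Integrating $\chi\varphi'$ by parts, we obtain
$$\varepsilon\le\frac\alpha2\Big(\chi(1)\varphi(1)+\int_0^1\varphi|\chi'|+o(1)\Big)\le\frac\alpha2\Big(\frac{2(k-1)}{\sqrt k\,(k+1)}+\theta+o(1)\Big). \tag{C.4}$$

**The duration.** Expand each $m_{j-l}^{\otimes k}$ around $m_j$. The linear terms of $\Psi_j$ add up to $k\,\mathrm{Sym}(m_j^{\otimes(k-1)}\otimes v_j)$, where
$$v_j=\sum_{l\ge1}b_l(m_j-m_{j-l})=\sum_{i=0}^ja_{j-i}(m_i-m_{i-1}),\qquad|v_j|^2\le q_j(\gamma S+a_j^2).$$
By (C.1), the $\|\cdot\|_*$ norm of the remaining terms is at most
$$2^kq_j^{(k-2)/2}\sum_{l\ge1}b_l(q_j-q_{j-l})\le2^kq_j^{k/2}\Big(\sum_{l\ge1}b_l\min(1,\gamma l)+a_j\Big)\le Cq_j^{k/2}(\sqrt\gamma+a_j).$$
Applying (C.1) to the linear part as well,
$$\|\Psi_j\|_*\le q_j^{k/2}\big((k+o(1))\sqrt{\gamma S}+Ca_j\big). \tag{C.5}$$

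The total weight is $\sum_j\|\Psi_j\|_*^2/\sigma_j^2$. The second term of (C.5) alone contributes at most
$$\frac{CL}\alpha\sum_j\frac{q_j^{(k+1)/4}}{j+1}=o(L/\alpha).$$
Indeed, the indices $j\le M/2$ contribute $O(\alpha^{1/3}\log M)$ to the sum, and the others contribute $O(1/(M\gamma))$. The first term of (C.5) gives a Riemann sum. By Minkowski's inequality, the total weight is at most
$$(1+o(1))\frac{k^2S^2}\alpha\int_0^1\frac{q^{k-1}}{\varphi(q)}\,dq=\frac{k^2L^2}{\pi^2\alpha}\Big(\frac4{k+1}+O_k(\theta)+o(1)\Big). \tag{C.6}$$

Given a large $W$, choose $\alpha$ so that (C.6) is at most $W$ and is asymptotic to it. Then $L\sim\log W$. Multiplying (C.4) by (C.6) gives
$$\varepsilon\le\Big(\frac{k^2I^2}{\pi^2}+O_k(\theta)+o(1)\Big)\frac{\log^2W}{2W}.$$
We have $k^2I^2/\pi^2=K_p^+$. Taking $\theta$ small and applying Proposition 2 proves Theorem 1(b). ∎

## D Lower bound for positive algorithms

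Consider a positive run with output $x$ and excess loss $\varepsilon$. Constants here depend only on $k$. We prove that there are $c_0,C_0>0$ such that, for every integer $J\ge1$,
$$J^2\varepsilon\le c_0\quad\Longrightarrow\quad J^3\le C_0W. \tag{D.1}$$
Taking $J=\lfloor(C_0W)^{1/3}\rfloor+1$ then gives $\varepsilon>c_0/J^2$, and Theorem 4 follows from Proposition 2.

**Ordering the output by its noise.** For $s\ge0$, define a projection $P^s$ on $\mathcal H$ recursively. It is multiplication by $\mathbf 1_{[0,s]}$ on $\mathcal H_0$, and $P^sV=V(P^s)^{\otimes k}$. These projections increase strongly continuously from $0$ to the identity, and $P^sh(y)=h(P^sy)$. Induction along the positive run gives
$$P^iy_i=y_i,\qquad\langle y_i,P^sy_j\rangle\ge0\quad\text{for all }i,j,s. \tag{D.2}$$

Define the self-adjoint operator $X=\int|P^sx|^2\,dP^s$. For $q<1$, its spectral projection $P_q=\mathbf 1_{\{X\le q\}}$ equals $P^{s(q)}$, where $s(q)$ is the largest $s$ with $|P^sx|^2\le q$. Thus $|P_qx|^2=q$ and $|P_qh(x)|^2=q^k$. Expanding a square,
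$$\big|\chi(X)^{-1/2}x-\chi(X)^{1/2}h(x)\big|^2=2\int_0^1\frac1\chi-2H(x)=2\varepsilon .$$
So the vector $\zeta=\mathbf 1_{\{X>1/4\}}\big(x-\chi(X)h(x)\big)$ satisfies $|\zeta|^2\le C\varepsilon$.

**A shift operator.** For $q\in[1/4,1/2]$, put $Q=1-P_q$ and $m=P_qx/\sqrt q$, and define
$$Av=\sqrt k\;V\,\mathrm{Sym}\big(Qv\otimes m^{\otimes(k-1)}\big).$$
We add a subscript $q$ when needed. The operator $A$ commutes with every $P_{q'}$, and hence with $X$. It satisfies $A^*A=Q$ and $QA=A$. Its adjoint vanishes on $\mathcal H_0$, and
$$A^*h(y)=\sqrt k\,\langle y,m\rangle^{k-1}Qy. \tag{D.3}$$

On the range of $Q$, define
$$\lambda=\frac{\chi(X)}{\chi(q)}=\Big(\frac qX\Big)^{(k-1)/2},\qquad\omega=1+J(X-q).$$
There $e^{-C(X-q)}\le\lambda\le e^{-(X-q)/2}$. Powers of $\lambda$ and $\omega$ are extended by zero on the range of $P_q$.

By (D.3), $A^*h(x)=Qx/\chi(q)$, and hence $A^*x=\lambda x+A^*\zeta$. Iterating,
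$$v_j:=(A^*)^jQx=\lambda^jx+R_j,\qquad R_j=\sum_{i=1}^j\lambda^{j-i}(A^*)^i\zeta. \tag{D.4}$$

**The remainder is small on average.** We claim that for $j\in\{J,2J\}$,
$$\int_{1/4}^{1/2}|\omega R_j|^2\,dq\le CJ\varepsilon. \tag{D.5}$$

The positive operators $B_i=\omega\lambda^{j-i}$ satisfy $\sum_{i=1}^jB_i\le CJ$ and $\sum_{i<j/2}B_i\le CJ\lambda^{j/2}$. By Cauchy–Schwarz,
$$|\omega R_j|^2\le CJ\sum_{i=1}^j\big|B_i^{1/2}(A^*)^i\zeta\big|^2 .$$
Since $A^*$ is a contraction commuting with $B_i$, lowering its exponent can only increase each term. Lower it to $0$ when $i<j/2$, and to $l=\lceil j/2\rceil$ otherwise. This gives
$$|\omega R_j|^2\le CJ^2\Big(\langle\zeta,\lambda^{j/2}\zeta\rangle+|(A^*)^l\zeta|^2\Big).$$
The first term in the bracket integrates over $q$ to at most $C|\zeta|^2/J$.

For the second, let $q\le q'$. The vector $m_q$ is orthogonal to the range of $Q_{q'}$, and $\langle m_q,m_{q'}\rangle=\sqrt{q/q'}$. It follows that $A_q^*A_{q'}=(q/q')^{(k-1)/2}Q_{q'}$. Hence, for all $q,q'$,
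$$\big\|(A_q^*)^lA_{q'}^l\big\|\le e^{-l|q-q'|/2}.$$
Let $\mathcal T:\mathcal H\to L^2([1/4,1/2];\mathcal H)$ send $v$ to the function $q\mapsto(A_q^*)^lv$. The operators just bounded form the kernel of $\mathcal T\mathcal T^*$, so Schur's test gives $\|\mathcal T\|^2\le4/l$. This proves (D.5).

**Choosing a stage.** Define
$$\Theta(q)=\sum_iw_i\,|\omega^{-1}\xi_i|^2 .$$
Since $\int\omega^{-2}\,dq\le1/J$ as an operator, we have $\int\Theta\,dq\le W/J$. Assume that $J^2\varepsilon\le c_0$. By Markov's inequality and (D.5), there is $q\in[1/4,1/2]$ such that
$$\Theta\le CW/J,\qquad|\omega R_J|^2+|\omega R_{2J}|^2\le Cc_0/J .$$
Fix this $q$.

The spectral measure of $X$ at $x$ is Lebesgue measure on $[0,1]$. Hence $|\omega\lambda^Jx|^2\le C/J$ and $|\lambda^{2J}x|^2\ge c/J$. For $c_0$ small enough, (D.4) gives
$$|\omega v_J|^2\le C/J,\qquad|v_{2J}|^2\ge c/J .$$

Put $z_j=(1-AA^*)v_j$. Then $|\omega z_j|^2=|\omega v_j|^2-|\omega v_{j+1}|^2$, and $|v_j|$ is nonincreasing in $j$. So there is $j\in[J,2J)$ with
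$$|z_j|\le|\omega z_j|\le C/J,\qquad|v_{j+1}|^2\ge c/J. \tag{D.6}$$

**Using positivity.** By (D.2), the numbers $\rho_i=\langle y_i,m\rangle$ lie in $[0,1]$. By (D.3) and induction on $j$, there are coefficients $a_i\ge0$ such that
$$v_j=Q\Big(a_0u_1+\sum_{i\ge1}a_io_i\Big),\qquad v_{j+1}=\sqrt k\sum_{i\ge1}a_i\rho_i^{k-1}Qy_i .$$
Let $\mathcal I=\{i:Qy_i\ne0\}$ and $\Sigma=\sum_{i\in\mathcal I}a_i$. We bound $\Sigma$ from both sides.

For the lower bound, let $f=v_{j+1}/|v_{j+1}|$ and
$$F=V\,\mathrm{Sym}\big(f\otimes f\otimes m^{\otimes(k-2)}\big).$$
Then $|F|\le1$ and $QF=F$. Moreover $A^*F=0$, because the tensor defining $F$ has two factors in the range of $Q$, while those defining $A$ have exactly one. Therefore
$$|z_j|\ge\langle v_j,F\rangle=\sum_{i\in\mathcal I}a_i\rho_i^{k-2}\langle y_i,f\rangle^2 .$$
All $a_i$ and $\rho_i$ are nonnegative, so Cauchy–Schwarz gives
$$|v_{j+1}|^2=k\Big(\sum_{i\in\mathcal I}a_i\rho_i^{k-1}\langle y_i,f\rangle\Big)^2\le k\,\Sigma\,|z_j| .$$
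With (D.6), this shows that $\Sigma\ge c$.

For the upper bound, let $i\in\mathcal I$. Then $s(q)<i$ by (D.2), so $Q\xi_i=\xi_i$. The vectors $z_j$ and $v_j$ have the same component in $\mathcal H_0$. On $\mathcal H_0$ the operator $\omega$ acts by multiplication, and $u_1,\xi_1,\dots,\xi_n$ have disjoint supports. Hence
$$\sum_{i\in\mathcal I}\frac{a_i^2}{w_i}\,|\omega\xi_i|^2\le|\omega z_j|^2 .$$
Since $|\omega\xi_i|\,|\omega^{-1}\xi_i|\ge1$ for $i\in\mathcal I$, Cauchy–Schwarz and (D.6) give
$$\Sigma\le|\omega z_j|\sqrt\Theta\le C\sqrt{W/J^3}.$$
Together with $\Sigma\ge c$, this proves (D.1), and hence Theorem 4. ∎
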